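\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\Flat}{F^{\rm lat}}
\newcommand{\Fhor}{F^{\rm hor}}

\title{Lower Bounds on the Multilevel Complexity of Algebraic Multigrid\\
with a Fixed Spectral Cutoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krzysik, Southworth, and Al Daas proved that the local spectral cutoff $\tau$ of
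the least-squares algebraic-multigrid domain-decomposition (LS-AMG-DD) solver
bounds a weak approximation constant in the block-Jacobi norm, and hence controls
two-level convergence. This paper studies the cost of imposing that guarantee on
every level. We consider the finite-difference Poisson matrix in $d\ge2$
dimensions, with nested cubic aggregates whose width grows by a fixed factor $b$
per level. For $b\ge32\tau^2$, we prove that LS-AMG-DD retains $H^{d-1}$ vectors,
up to polylogarithmic factors, on an interior aggregate of width $H$. In three
dimensions its hierarchy, stored in dense blocks, then has size $n^{4/3-o(1)}$,
which is the exponent of nested dissection. A second estimate, valid for all $b$
and $\tau$, shows that this storage is superlinear already for $\tau=2$ and $b=9$.
We also determine how much growth is unavoidable. If $b$ is a power of two and
$4d+12\le\tau<b/2$, the smallest growth factor of the block size per level, over
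all local spaces with approximation constant $\tau$, is $(b/\tau)^{d-1}$ up to
factors depending only on $d$. Consequently, in three dimensions, for large $\tau$
and suitable $b$, the spectral rule needs $n^{4/3-o(1)}$ storage where another
hierarchy with the same aggregates and the same guarantee needs $O(n)$.
\end{abstract}

\noindent\textbf{Key words.} Algebraic multigrid, spectral coarse spaces, weak
approximation property, operator complexity, lower bounds

\smallskip
\noindent\textbf{MSC codes.} 65F08, 65N55, 65Y20

\section{Introduction}

Local generalized eigenproblems are a standard source of coarse spaces in both
algebraic multigrid (AMG) \cite{Chartier,XZ} and domain decomposition (DD)
\cite{DtN,GenEO}. The user prescribes an eigenvalue threshold, and the threshold
determines a two-level convergence bound. The dimension of the coarse space is
left to the local spectra. When the construction is applied recursively, those
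spectra belong to Galerkin matrices produced by the method itself, and the size of
the hierarchy becomes hard to predict even for simple problems.

The least-squares algebraic-multigrid domain-decomposition (LS-AMG-DD) solver
\cite{SAWT} is such a recursive method for symmetric positive definite (SPD)
matrices $A=G^\top G$. Krzysik, Southworth, and Al Daas \cite{KSA} proved that its
cutoff $\tau$ bounds the constant in a weak approximation property (WAP) for the
block-Jacobi norm. Because Galerkin coarsening preserves the Gram form, their
theorem applies between any two consecutive levels. It is used in \cite{KSW} to
motivate a cutoff of the order of the row multiplicity of $G$, which is two for a
finite-difference Laplacian, and \cite[Sec.~3.4]{SAWT} lists the derivation of
multilevel thresholds from it as future work. A natural strengthening of
\cite{KSA} would say that a fixed cutoff also gives a hierarchy of linear size, at
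least for the Poisson equation with cubic aggregates. We show that it does not.

Existing multilevel theory for spectral coarse spaces \cite{AGJT,BSSS,Willems}
bounds condition numbers in terms of the thresholds. The optimal coarse space of a
given dimension is known for two levels \cite{XZ}. We are not aware of earlier
lower bounds on the size of a recursively built spectral hierarchy for the Poisson
equation. The difficulty is that each coarsening step can raise the energy of the
surviving modes, so that they are discarded on a later level. The usual estimate
allows the energy to grow by a factor of order $\tau$ per level
\cite[Lemmas~3.9 and~3.10]{BSSS}, and piecewise constant interpolation does
produce such growth \cite{Braess}.

Our main point is that spectral coarsening can raise these energies much less than
the WAP permits, so that modes accumulate from level to level. Consider the Poisson
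matrix in $d\ge2$ dimensions, with cubic aggregates of width $b^\ell$ on level
$\ell$. Let $k_\ell$ be the number of vectors that LS-AMG-DD retains on an interior
aggregate, and put $\kappa=(2\tau-1)(2\tau-2)$. We prove
\[
 \liminf_{\ell\to\infty}k_\ell^{1/\ell}\ge\Bigl(\frac{b^2}{b+\kappa}\Bigr)^{d-1}
 \quad\text{for odd }b,
 \qquad\quad
 k_\ell\ge c\,\frac{b^{\ell(d-1)}}{\ell^{2d-1}}
 \quad\text{for }b\ge8\kappa+4 .
\]
The first bound holds for even $b$ with $2\kappa$ in place of $\kappa$. The second
matches the number of boundary nodes of the aggregate up to a power of $\ell$. By
contrast, the WAP alone forces a growth factor only of order $(b/\tau)^{d-1}$, and
we attain this order when $b$ is a power of two and $4d+12\le\tau<b/2$. Thus
choosing the best local space on each level can be polynomially wasteful for the
hierarchy as a whole.

Section~\ref{sec:prelim} describes the method and the model problem.
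Section~\ref{sec:general} gives lower and upper bounds for arbitrary hierarchies
with the WAP, and includes a short application to curl--curl problems.
Section~\ref{sec:spectral} proves the two bounds above.
Section~\ref{sec:comparison} compares the resulting complexities in three
dimensions, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

We identify a symmetric bilinear form with its quadratic form, and write
$(\cdot,\cdot)$ and $|\cdot|$ for the Euclidean inner product and norm. Unless
stated otherwise, $c$ and $C$ denote positive constants that may depend on $d$,
$b$, and $\tau$, but not on the level or the problem size.

\subsection{Background on multilevel LS-AMG-DD}

Let $A=G^\top G\in\R^{n\times n}$ be SPD. Let $\cQ_1,\dots,\cQ_L$ be partitions of
the degrees of freedom such that each set in $\cQ_{\ell+1}$ is a union of sets in
$\cQ_\ell$. Let $\nu\ge2$ bound the number of sets in $\cQ_1$ that meet the support
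of any one row of $G$. With $\chi_Q$ the indicator of $Q$, define
\[
 \|v\|_\ell^2:=\sum_{Q\in\cQ_\ell}\|\chi_Qv\|_A^2 .
\]
The Cauchy--Schwarz inequality, applied to each row of $G$ as in
\cite[Sec.~4.1]{KSA}, gives
\begin{equation}\label{eq:nu}
 \|v\|_A^2\le\nu\|v\|_j^2,\qquad \|v\|_\ell^2\le\nu\|v\|_j^2,
 \qquad 1\le j\le\ell\le L .
\end{equation}

\begin{definition}[Admissible hierarchy]
A \emph{hierarchy} is a chain $\R^n=\cV_0\supseteq\cV_1\supseteq\dots\supseteq\cV_L$
with $\cV_\ell=\bigoplus_{Q\in\cQ_\ell}V(Q)$ for $\ell\ge1$, where $V(Q)$ consists of
vectors supported in $Q$. For $\tau\ge1$, it is \emph{$\tau$-admissible} if
\begin{equation}\label{eq:wap}
 \min_{w\in\cV_\ell}\|v-w\|_\ell^2\le\tau\|v\|_A^2
 \qquad\text{for all }v\in\cV_{\ell-1},\quad 1\le\ell\le L .
\end{equation}
Its \emph{block complexity} is
\[
 \cC:=1+\frac1n\sum_{\ell=1}^L\sum_{Q\in\cQ_\ell}\bigl(\dim V(Q)\bigr)^2 .
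\]
\end{definition}

On $\cV_{\ell-1}$, the norm $\|\cdot\|_\ell$ is the block-Jacobi norm of the
Galerkin matrix, so \eqref{eq:wap} is the WAP of \cite{KSA} on every level. The
interpolation block belonging to $Q$ has at least $(\dim V(Q))^2$ entries. Hence a
hierarchy stored in dense blocks occupies at least $n(\cC-1)$ numbers.

LS-AMG-DD constructs $V(Q)$, for $Q\in\cQ_\ell$, as follows. Let
$W(Q):=\chi_Q\cV_{\ell-1}$. A row $g_j^\top$ of $G$ \emph{touches} $Q$ if it does not
vanish on $W(Q)$, and $\operatorname{mult}(j)$ is the number of sets in $\cQ_\ell$
that it touches. The local Schur complement is the form
\begin{equation}\label{eq:schur}
 S_Q(u):=\min_{w\in\cV_{\ell-1},\ \chi_Qw=0}\
 \sum_{j\text{ touches }Q}\frac{\bigl(g_j^\top(u+w)\bigr)^2}{\operatorname{mult}(j)},
 \qquad u\in W(Q).
\end{equation}
The space $V(Q)$ is spanned by $\ker S_Q$ and the eigenvectors of
$(Au,\cdot)=\lambda S_Q(u,\cdot)$ on $W(Q)$ with $\lambda>\tau$. We call the result
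the \emph{spectral hierarchy}. The main theorem of \cite[Sec.~3.2]{KSA}, applied on
each level, states that it is $\tau$-admissible.

\subsection{The Poisson model problem}\label{sec:model}

Fix integers $d,b\ge2$, and set $H_\ell:=b^\ell$, $N:=3H_L$, and $n:=N^d$. Vectors
are functions on $\{1,\dots,N\}^d$, extended by zero to $\mathbb Z^d$. The matrix $G$
has one row $v\mapsto v(x)-v(y)$ for each lattice edge meeting the grid, so $A$ is
the $(2d+1)$-point Dirichlet Laplacian and $\nu=2$. The partition $\cQ_\ell$ consists
of cubes of width $H_\ell$, and level-$0$ cubes are single nodes. A cube is
\emph{interior} if it does not touch the boundary of the grid. Each cube has at
most $2d$ neighbors and $b^d$ children, so the dense-block storage of all
interpolation and Galerkin matrices lies between $cn\cC$ and $Cn\cC$.

For a cube $Q$, define the Neumann energy and the trace form by sums over lattice
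edges,
\[
 a_Q(u):=\sum_{\{x,y\}\subseteq Q}(u(x)-u(y))^2,\qquad
 t_Q(u):=\sum_{\{x,y\}:\ x\in Q,\ y\notin Q}u(x)^2 .
\]
Then $\|\chi_Qu\|_A^2=a_Q(u)+t_Q(u)$.

Define reference spaces $V_\ell$ on a cube $Q$ of width $H_\ell$ by recursion. Set
$V_0:=\R$. Let $W_\ell$ be the direct sum of translates of $V_{\ell-1}$ over the
$b^d$ children of $Q$. Let $V_\ell$ be spanned by the constants and the eigenvectors
of
\begin{equation}\label{eq:gep}
 (a_Q+t_Q)(u,\cdot)=\lambda\,a_Q(u,\cdot)\qquad\text{on }W_\ell
\end{equation}
with $\lambda>\tau$, and write $k_\ell:=\dim V_\ell$. By induction, $V_\ell$ is
invariant under the $d$ coordinate reflections of the cube.

\begin{lemma}[Local spaces]\label{lem:local}
In the spectral hierarchy, $\dim V(Q)\le2dH_\ell^{d-1}$ for every $Q\in\cQ_\ell$. If
$Q$ is interior, then $V(Q)$ is a translate of $V_\ell$.
\end{lemma}

\begin{proof}
An edge inside $Q$ touches no other cube, so $S_Q\ge a_Q$. Every nonzero $u\in V(Q)$
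satisfies $\|u\|_A^2>S_Q(u)$, and therefore $t_Q(u)>0$. The dimension bound follows.

For the second claim we use induction. If $Q$ is interior, every level-$(\ell-1)$
cube inside $Q$, or sharing a face with it, carries $V_{\ell-1}$. Each such outside
cube shares a face with exactly one child of $Q$. In \eqref{eq:schur}, take $w$ on the
outside cube to be the mirror image of $u$ on that child. All edges leaving $Q$ then
contribute zero. Hence $S_Q=a_Q$, and the local eigenproblem is \eqref{eq:gep}.
\end{proof}

We will also use a standard trace inequality. It identifies a regime in which the
interior blocks do not grow.

\begin{lemma}[Trace inequality]\label{lem:trace}
Let the cube $Q$ be divided into $s^d$ equal subcubes, and let $u$ be constant on
each, with mean $\bar u$. Then $t_Q(u-\bar u)\le(d+2)s\,a_Q(u)$. In particular,
$k_\ell=1$ for all $\ell$ if $\tau\ge1+(d+2)b$.
\end{lemma}

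\begin{proof}
Both forms scale with the area of a subcube face, so assume that the subcubes are
single nodes. Let $f(1),\dots,f(s)$ be the values of $u-\bar u$ on a grid line. Then
$\bar f-f(1)=\sum_{j<s}(1-j/s)(f(j+1)-f(j))$ and $\sum_{j<s}(1-j/s)^2\le s/3$. The
same argument applies to $f(s)$, so
\[
 f(1)^2+f(s)^2\le\frac4s\sum_jf(j)^2+\frac{4s}3\sum_{j<s}(f(j+1)-f(j))^2 .
\]
The smallest positive eigenvalue of $a_Q$ is $4\sin^2(\pi/2s)\ge4/s^2$. Summing over
all lines therefore gives $t_Q(u-\bar u)\le(d+4/3)s\,a_Q(u)$.

If $k_{\ell-1}=1$, this applies to $W_\ell$ with $s=b$. An eigenvector of
\eqref{eq:gep} with finite $\lambda$ is $t_Q$-orthogonal to the constants. Thus
$t_Q(u)\le t_Q(u-\bar u)$, and $\lambda\le1+(d+2)b$.
\end{proof}

\section{General bounds for admissible hierarchies}\label{sec:general}

In this section we determine what the WAP costs, irrespective of how the local
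spaces are selected. Section~\ref{sec:lower} gives a lower bound, and
Section~\ref{sec:upper} matches it up to a constant factor in $\tau$.
Section~\ref{sec:curl} applies the lower bound to edge elements.

\subsection{A lower bound from the approximation property}\label{sec:lower}

The next lemma combines the level-by-level energy estimate of \cite{BSSS} with a
dimension count. It holds for any Gram matrix.

\begin{lemma}[Persistence of low-energy vectors]\label{lem:persist}
Let $X\subseteq\R^n$ be a subspace on which
$\|v\|_\ell^2\ge12(\nu\tau)^\ell\|v\|_A^2$. Then every $\tau$-admissible hierarchy
has $\dim\cV_\ell\ge\dim X$.
\end{lemma}

\begin{proof}
Let $\Pi_j\colon\cV_{j-1}\to\cV_j$ be the $\|\cdot\|_j$-orthogonal projector. By
\eqref{eq:nu} and \eqref{eq:wap}, $\|I-\Pi_j\|_A^2\le\nu\tau$. A projector other than
$0$ and $I$ on a Hilbert space has the same norm as its complement \cite{Szyld}, so
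in every case $\|\Pi_j\|_A^2\le\nu\tau$. Put $v_0:=v$ and $v_j:=\Pi_jv_{j-1}$. Since
$\nu\tau\ge2$,
\[
 \|v-v_\ell\|_\ell\le\sqrt\nu\sum_{j=1}^\ell\|v_{j-1}-v_j\|_j
 \le\sum_{j=1}^\ell(\nu\tau)^{j/2}\|v\|_A
 \le(2+\sqrt2)(\nu\tau)^{\ell/2}\|v\|_A .
\]
As $(2+\sqrt2)^2<12$, the linear map $v\mapsto v_\ell$ is injective on $X$.
\end{proof}

\begin{theorem}[Unavoidable growth]\label{thm:lower}
For the Poisson model problem, suppose that $(b/2\tau)^\ell\ge98d$. In every
$\tau$-admissible hierarchy, the mean of $\dim V(Q)$ over $Q\in\cQ_\ell$ is at least
\[
 \frac1{2(196d)^{d-1}}\Bigl(\frac b{2\tau}\Bigr)^{\ell(d-1)} .
\]
\end{theorem}

\begin{proof}
Let $m:=\lceil48d(2\tau)^\ell\rceil\le49d(2\tau)^\ell$, so that $2m\le H_\ell$. There
are $N/H_\ell-1$ planes normal to the last axis that separate level-$\ell$ cubes.
Along each, place $\lfloor N/2m\rfloor^{d-1}$ disjoint cubes of width $2m$ that the
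plane bisects. Cubes belonging to different planes are also disjoint. On each, in
local coordinates $1\le x_i\le2m$, take
\[
 \psi(x):=\prod_{i=1}^d\sin\frac{\pi x_i}{2m+1},
\]
and let $X$ be the span of these functions.

We have $\|\psi\|_A^2\le\frac14d\pi^2(m+\frac12)^{d-2}$. The sum of $\psi^2$ over the
two layers of nodes adjacent to the plane is at least $\frac32(m+\frac12)^{d-1}$,
and these terms occur in $\|\cdot\|_\ell^2$. Each edge meets at most two supports.
Hence, on $X$,
\[
 \|v\|_\ell^2\ge\frac{3m}{d\pi^2}\|v\|_A^2\ge12(2\tau)^\ell\|v\|_A^2 .
\]
Finally, $\dim X\ge\frac12(N/H_\ell)^d(H_\ell/4m)^{d-1}$. Apply
Lemma~\ref{lem:persist} and divide by the number $(N/H_\ell)^d$ of cubes.
\end{proof}

\subsection{A matching construction}\label{sec:upper}

To attain this rate, a hierarchy should raise energies by a factor of order $\tau$
on every level. We achieve this with piecewise constants on cells that grow by such
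a factor, and then remove most unknowns inside each aggregate by harmonic extension.

\begin{theorem}[Attainable growth]\label{thm:upper}
For the Poisson model problem, let $2\le s\le b$ be powers of two, and let
$\tau\ge(2d+6)s$. There is a $\tau$-admissible hierarchy with
\[
 \dim V(Q)\le4d\,(b/s)^{\ell(d-1)}\qquad\text{for all }Q\in\cQ_\ell,\quad1\le\ell\le L.
\]
\end{theorem}

\begin{proof}
Let $\cP_j$ be the functions that are constant on the dyadic cells of width $s^j$,
aligned with the aggregates. For $Q\in\cQ_\ell$, let $\cH_j(Q)$ consist of those
$w\in\chi_Q\cP_j$ such that $a_Q(w,z)=0$ for every $z\in\chi_Q\cP_j$ with $t_Q(z)=0$.
Set
\[
 V(Q):=\sum_{j\ge\ell}\cH_j(Q).
\]
Every $\cH_j(Q)$ contains the constants, and contains nothing else if $s^j\ge H_\ell$.
Otherwise its members are determined by their values on the at most
$2d(H_\ell/s^j)^{d-1}$ boundary cells. Summing over $j$ gives the dimension bound.

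If $Q'$ is a child of $Q$, a test function $z$ for $Q'$ is also one for $Q$, and
$a_{Q'}(w,z)=a_Q(w,z)$. Thus $\chi_{Q'}\cH_j(Q)\subseteq\cH_j(Q')$, and the spaces
$\cV_\ell$ are nested. Also $\cV_\ell\subseteq\cP_\ell$.

Now let $v\in\cV_{\ell-1}\subseteq\cP_{\ell-1}$, and let $w\in\cP_\ell$ consist of its
means over the cells $Z$ of width $s^\ell$. Each edge meets at most two cells, so
Lemma~\ref{lem:trace} gives
\[
 \|v-w\|_\ell^2\le2\sum_Z(a_Z+t_Z)(v-w)\le2\bigl(1+(d+2)s\bigr)\|v\|_A^2 .
\]
Let $\Pi$ be the $\|\cdot\|_\ell$-orthogonal projector onto the space of
$z\in\cP_\ell$ with $t_Q(z)=0$ for all $Q\in\cQ_\ell$. The $\|\cdot\|_\ell$-inner
product of any $u$ with such a $z$ is $\sum_Qa_Q(u,z)$. Hence $w-\Pi w\in\cV_\ell$ and
$\|\Pi v\|_\ell\le\|v\|_A$. The decomposition
\[
 v-(w-\Pi w)=(I-\Pi)(v-w)+\Pi v
\]
is orthogonal, so \eqref{eq:wap} holds with the constant $3+2(d+2)s\le(2d+6)s$.
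\end{proof}

Suppose that $b$ is a power of two and $4d+12\le\tau<b/2$. Taking $s$ as large as
possible, we see that the best growth factor of the block size per level lies between
\begin{equation}\label{eq:best}
 \Bigl(\frac b{2\tau}\Bigr)^{d-1}\qquad\text{and}\qquad
 \Bigl(\frac{(4d+12)b}\tau\Bigr)^{d-1}.
\end{equation}

\subsection{The curl--curl case}\label{sec:curl}

For edge elements, Lemma~\ref{lem:persist} excludes linear storage for every fixed
cutoff. Divide the unit cube into $N^3$ cells, $N=3b^L$, and split each into six
tetrahedra by the Kuhn triangulation. Let $A$ be the lowest-order N\'ed\'elec matrix of
$\alpha\|\operatorname{curl}u\|_{L^2}^2+\|u\|_{L^2}^2$, with $\alpha\ge1$ and natural
boundary conditions. An element-local Gram factor gives $\nu=6$. Assign each edge to a
closed cell containing it, and group the cells into cubes as in
Section~\ref{sec:model}.

\begin{corollary}\label{cor:curl}
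For this problem, every $\tau$-admissible hierarchy satisfies
\[
 \cC\ge c\,n^{\frac13\min\{1,\ 2\log b/\log(6\tau)\}} .
\]
\end{corollary}

\begin{proof}
Let $x$ be an interior vertex on a plane separating level-$\ell$ cubes, and let $v$ be
the gradient of its hat function. Then $\|v\|_A^2\le C/N$. The edge circulations of $v$
are $\pm1$ on the edges at $x$ and zero elsewhere. The two edges at $x$ normal to the
plane belong to different aggregates. Since the link of $x$ is connected, some triangle
has exactly one of its two edges at $x$ in some $Q\in\cQ_\ell$. The field $\chi_Qv$ has
circulation $\pm1$ around this triangle, and its curl is piecewise constant. Therefore
$\|v\|_\ell^2\ge cN$.

We can choose $cN^3/H_\ell$ such vertices with no common element. Their gradients are
orthogonal in both norms. By Lemma~\ref{lem:persist}, the mean block size on level
$\ell$ is at least $cH_\ell^2$ whenever $(6\tau)^\ell\le cN^2$, and then
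$\cC\ge cH_\ell$. Take the largest such $\ell\le L$. If there is none, then $N$ is
bounded and the claim is trivial.
\end{proof}

\section{Lower bounds for the spectral hierarchy}\label{sec:spectral}

We return to the Poisson problem and show that $k_\ell$ can grow much faster than
\eqref{eq:best}. The argument has three steps. In Section~\ref{sec:slab} we bound $k_L$
from below through the response of a periodic slab to sources on its surface. In
Section~\ref{sec:step} we show that one coarsening step reduces this response by at most
$\kappa$ times the energy on the faces of the new cubes. In Section~\ref{sec:faces} we
use symmetry to show that only a fraction of order $1/b$ of the energy lies on those
faces, up to terms that can be absorbed. Sections~\ref{sec:rate} and~\ref{sec:surface}
combine these facts. Throughout,
\[
 \beta:=2\tau-1,\qquad\kappa:=\beta(\beta-1),\qquad
 \sigma:=\begin{cases}1,&b\text{ odd},\\2,&b\text{ even}.\end{cases}
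\]

\subsection{Auxiliary problems on a slab}\label{sec:slab}

Fix $L$ with $H:=H_L\ge8d$, and let $\T:=(\mathbb Z/H\mathbb Z)^{d-1}$. The slab of
depth $D$ has nodes $\T\times\{1,\dots,D\}$. Each node $x$ is joined by $2d$
\emph{half-edges} to the midpoints $x\pm e_i/2$. A \emph{potential} $\varphi$ is a real
function on nodes and midpoints that vanishes on the bottom midpoints,
$x_d=D+\frac12$. Its restriction to the top midpoints, $x_d=\frac12$, is
$\gamma\varphi\in\R^\T$.

The half-edge from a node $x$ to a midpoint $z$ has \emph{flux}
$q=2(\varphi(z)-\varphi(x))$ and \emph{energy} $q^2/2$. The total energy $E(\varphi)$ is
a positive definite quadratic form. If the value at a midpoint is the mean of the two
adjacent node values, its two half-edges together carry the usual energy of a lattice
edge.

When $H_\ell$ divides $D$, level-$\ell$ cubes tile the slab. Let $\cX_{\ell,D}$ be the
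space of potentials whose node values on each of these cubes lie in $V_\ell$. No
further condition is placed on the midpoint values. For a source $g\in\R^\T$, define
$\varphi_{\ell,D}(g)\in\cX_{\ell,D}$ and the \emph{response} $K_{\ell,D}$ by
\[
 E(\varphi_{\ell,D}(g),\psi)=(g,\gamma\psi)\quad\forall\psi\in\cX_{\ell,D},
 \qquad K_{\ell,D}\,g:=\gamma\varphi_{\ell,D}(g).
\]
The operator $K_{\ell,D}$ is symmetric, and
\begin{equation}\label{eq:var}
 (g,K_{\ell,D}\,g)=E(\varphi_{\ell,D}(g))
 =\max_{\psi\in\cX_{\ell,D}}\bigl\{2(g,\gamma\psi)-E(\psi)\bigr\}.
\end{equation}
Testing with a single midpoint shows that the flux of the solution on the top
half-edges is $g$, and that the solution takes the mean value at each midpoint between
two nodes.

\begin{lemma}[Rank of the response]\label{lem:rank}
We have $\frac12I\preceq K_{L,H}\preceq K_{0,H}$ and
$\operatorname{rank}(K_{L,H}-\frac12I)\le k_L$.
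\end{lemma}

\begin{proof}
The inequalities follow from \eqref{eq:var}, because $\cX_{L,H}$ is contained in
$\cX_{0,H}$ and contains all potentials supported on the top midpoints. Since the top
flux is $g$, the vector $K_{L,H}\,g-g/2$ consists of the node values of the solution at
$x_d=1$. The slab is a single level-$L$ cube, so these values are the restriction of a
member of $V_L$.
\end{proof}

Before any coarsening, slowly varying sources have a large response.

\begin{lemma}[Sources]\label{lem:sources}
Let $1\le m\le H/(8d)$ be an integer. There is a translation-invariant subspace
$\cG\subseteq\R^\T$ of dimension $M\ge(H/(16dm))^{d-1}$ such that, for all $D\ge m$,
\[
 \frac m2|g|^2\le(g,K_{0,D}\,g)\le\Bigl(\frac12+4dm\Bigr)|g|^2,\qquad g\in\cG .
\]
\end{lemma}

\begin{proof}
Put $r:=\lfloor H/(8dm)\rfloor\ge H/(16dm)$. Let $\cG$ be the real span of the Fourier
modes with frequencies $2\pi j/H$, $r\le|j|_\infty\le2r$, so that $M\ge r^{d-1}$. Their
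Laplacian eigenvalues $\mu=\sum_i4\sin^2(\pi j_i/H)$ satisfy
$(4dm)^{-2}\le\mu\le3/m^2$.

The operator $K_{0,D}$ is diagonal in the Fourier basis. For a normalized mode, multiply
it by the depth profile $\max\{0,(m+\frac12-x_d)/m\}$, using mean values at lateral
midpoints. This potential has energy at most $1/m+\mu m/3\le2/m$. Optimizing its
amplitude in \eqref{eq:var} gives the lower bound.

Conversely, take any profile with node values $u_1,\dots,u_D$, and set $u_{D+1}:=0$. Then
\[
 \sqrt\mu\,u_1^2=\sqrt\mu\sum_{z=1}^D(u_z-u_{z+1})(u_z+u_{z+1})
 \le\sum_{z=1}^D\bigl((u_z-u_{z+1})^2+\mu u_z^2\bigr).
\]
If the top value is $p$, the energy is therefore at least
$2(p-u_1)^2+\sqrt\mu\,u_1^2\ge p^2/(\frac12+\mu^{-1/2})$. This gives the upper bound.
\end{proof}

\subsection{The effect of one coarsening step}\label{sec:step}

Let $F_\ell(\varphi)$ be the energy in the half-edges whose midpoints lie on faces of
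level-$\ell$ cubes. We write $F_\ell=\Flat_\ell+\Fhor_\ell$, where the \emph{horizontal}
faces are those normal to $e_d$ and the others are \emph{lateral}. The following lemma
localizes the WAP: for a discrete harmonic function, the discarded component is
controlled by the energy on the faces alone. This is where the choice of eigenvectors
matters.

\begin{lemma}[Truncation estimate]\label{lem:trunc}
Let $1\le\ell\le L$, let $H_\ell$ divide $D$, and put $\varphi:=\varphi_{\ell-1,D}(g)$.
There is $\eta\in\cX_{\ell-1,D}$ with $\varphi-\eta\in\cX_{\ell,D}$, $\gamma\eta=0$, and
\begin{equation}\label{eq:eta}
 E(\eta)\le\kappa F_\ell(\varphi),\qquad E(\eta)\le(\beta-1)E(\varphi).
\end{equation}
Consequently $K_{\ell,D}\succeq\beta^{-1}K_{\ell-1,D}$, and for all $f\in\R^\T$,
\begin{equation}\label{eq:step}
 (f,K_{\ell,D}f)\ge2(f,K_{\ell-1,D}\,g)-(g,K_{\ell-1,D}\,g)-\kappa F_\ell(\varphi).
\end{equation}
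\end{lemma}

\begin{proof}
Fix a level-$\ell$ cube $Q$. Let $u\in W_\ell$ be the node values of $\varphi$ on $Q$.
Let $q=(q_h)$ be the fluxes on the half-edges $h$ from nodes $x_h\in Q$ to the faces of
$Q$, and put $F_Q:=|q|^2/2$. The energy of the half-edges attached to nodes of $Q$ is
$a_Q(u)+F_Q$.

For $z\in W_\ell$, let $\hat z$ be the potential that equals $z$ on the nodes of $Q$,
takes mean values at the midpoints strictly inside $Q$, and vanishes elsewhere. Then
$\hat z\in\cX_{\ell-1,D}$, $\gamma\hat z=0$, and $E(\hat z)=a_Q(z)+2t_Q(z)$. The equation
$E(\varphi,\hat z)=0$ reads
\[
 a_Q(u,z)=\sum_hq_hz(x_h).
\]
Let $e$ be the component of $u$ along the discarded eigenvectors of \eqref{eq:gep}. Then
$u-e\in V_\ell$, $a_Q(u,e)=a_Q(e)\le a_Q(u)$, and $t_Q(e)\le(\tau-1)a_Q(e)$. Taking $z=e$
gives $a_Q(e)\le|q|\,t_Q(e)^{1/2}$, and hence
\[
 a_Q(e)\le(\tau-1)|q|^2=(\beta-1)F_Q .
\]
Since $E(\hat e)\le\beta a_Q(e)=a_Q(e)+(\beta-1)a_Q(e)$, we obtain both
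$E(\hat e)\le\kappa F_Q$ and $E(\hat e)\le(\beta-1)(F_Q+a_Q(u))$. The potentials $\hat e$
of different cubes have nonzero flux on disjoint sets of half-edges. Their sum $\eta$
therefore satisfies \eqref{eq:eta}.

Because $\gamma\eta=0$, we have $E(\varphi-\eta)=E(\varphi)+E(\eta)$. Using
$\psi=\varphi-\eta$ in \eqref{eq:var} with source $f$ gives \eqref{eq:step}. Using
$\psi=(\varphi-\eta)/\beta$ with source $g$ gives
$K_{\ell,D}\succeq\beta^{-1}K_{\ell-1,D}$.
\end{proof}

\subsection{The energy on the faces}\label{sec:faces}

In this subsection $1\le\ell\le L$, and $H_\ell$ divides $D$. Let $\mathcal T_\ell$ be
the set of lateral translations by $H_{\ell-1}k$, $k\in\{0,\dots,b-1\}^{d-1}$. They
preserve $\cX_{\ell-1,D}$ and $E$, so they commute with all level-$(\ell-1)$ solution and
response operators.

\begin{lemma}[Lateral faces]\label{lem:lat}
For every $g\in\R^\T$,
\[
 \frac1{|\mathcal T_\ell|}\sum_{T\in\mathcal T_\ell}\Flat_\ell(\varphi_{\ell-1,D}(Tg))
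 =\frac1b\,\Flat_{\ell-1}(\varphi_{\ell-1,D}(g)).
\]
\end{lemma}

\begin{proof}
A half-edge ending on a level-$(\ell-1)$ face normal to $e_i$, $i<d$, is moved to a
level-$\ell$ face for exactly one of the $b$ values of $k_i$. No other half-edge is
moved to a lateral level-$\ell$ face.
\end{proof}

The source breaks translation invariance in the depth direction. There we use
reflection symmetry instead. Abbreviate the response of a slab one cube deep, and the
increase of this response when the slab is made $b$ times deeper, by
\[
 U_\ell:=K_{\ell,H_\ell},\qquad\Delta_\ell:=K_{\ell-1,H_\ell}-U_{\ell-1}.
\]
Extension by zero embeds $\cX_{\ell-1,H_{\ell-1}}$ isometrically in
$\cX_{\ell-1,H_\ell}$. By Galerkin orthogonality,
\begin{equation}\label{eq:gain}
 (g,\Delta_\ell g)
 =E\bigl(\varphi_{\ell-1,H_\ell}(g)-\varphi_{\ell-1,H_{\ell-1}}(g)\bigr)\ge0 .
\end{equation}

\begin{lemma}[Horizontal faces]\label{lem:hor}
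Let $\varphi:=\varphi_{\ell-1,D}(g)$. For $0<\varepsilon\le1$,
\begin{equation}\label{eq:thick}
 \Fhor_\ell(\varphi)\le(1+\varepsilon)\frac\sigma b\,\Fhor_{\ell-1}(\varphi)
 +\frac{13}\varepsilon(g,U_{\ell-1}g).
\end{equation}
If $D=H_\ell$, then also
\begin{equation}\label{eq:thin}
 \Fhor_\ell(\varphi)\le\frac12|g|^2+\frac{(g,\Delta_\ell g)}{b-1}.
\end{equation}
\end{lemma}

\begin{proof}
Cut the slab into $J:=D/H_{\ell-1}$ layers of level-$(\ell-1)$ cubes. Let
$p_0,\dots,p_J\in\R^\T$ be the values of $\varphi$ on the planes of midpoints that bound
the layers, so $p_J=0$. Given $p_{j-1}$ and $p_j$, the solution minimizes the energy
$E_j$ of layer $j$. The minimum is the same quadratic form for every layer. It is
symmetric in $p_{j-1}$ and $p_j$, because $V_{\ell-1}$ is reflection invariant. Thus
\[
 E_j=(Xp_{j-1},p_{j-1})+(Xp_j,p_j)-2(Yp_{j-1},p_j)
\]
with symmetric matrices satisfying $-X\preceq Y\preceq X$. Only constant functions on a
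layer have zero energy, so $X\succ0$. Taking all values inside the layer to be zero
shows that $X\preceq2I$. By \eqref{eq:var}, $U_{\ell-1}=X^{-1}$.

Differentiating the layer energies with respect to $p_j$ identifies the flux through
plane $j$, oriented in the same direction on both sides, as
\[
 q_j=Xp_j-Yp_{j+1}\quad(j<J),\qquad q_j=Yp_{j-1}-Xp_j\quad(j>0),\qquad q_0=g .
\]
The two expressions agree for $0<j<J$ by stationarity. The half-edges on one side of
plane $j$ carry the energy $h_j:=|q_j|^2/2$. Put $f_j:=X^{-1/2}q_j$. Then
\begin{equation}\label{eq:hf}
 h_j\le|f_j|^2,\qquad\tfrac12|q_j-q_k|^2\le|f_j-f_k|^2,\qquad|f_0|^2=(g,U_{\ell-1}g).
\end{equation}

Expand $f_j$ and $X^{1/2}p_j$ in an orthonormal eigenbasis of $X^{-1/2}YX^{-1/2}$.
Consider one coordinate, with eigenvalue $y\in[-1,1]$ and coefficients $\mathsf f_j$ and
$\mathsf p_j$. We have $\mathsf f_j=\mathsf p_j-y\mathsf p_{j+1}$ for $j<J$ and
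$\mathsf f_j=y\mathsf p_{j-1}-\mathsf p_j$ for $j>0$. It follows that
\[
 2\mathsf f_j=y(\mathsf f_{j-1}+\mathsf f_{j+1})\quad(0<j<J),\qquad
 \mathsf f_J=y\,\mathsf f_{J-1}.
\]
If $y=0$, then $\mathsf f_j=0$ for $j\ge1$. Otherwise
$\mathsf f_{J-i}=T_i(1/y)\,\mathsf f_J$, where $T_i$ is the Chebyshev polynomial of the
first kind. In both cases
\begin{equation}\label{eq:decay}
 \mathsf f_j=(\pm1)^jc_j\,\mathsf f_0,\qquad1=c_0\ge c_1\ge\dots\ge c_J\ge0 .
\end{equation}
This coordinate contributes $\mathsf f_j^2+(1-y^2)\mathsf p_{j-1}^2$ to $E_j$. Summing
over coordinates, we find that $|f_j|$ is nonincreasing and that $|f_j|^2\le E_j$ for
$j\ge1$.

If $D=H_\ell$, then $J=b$ and $\Fhor_\ell(\varphi)=\frac12|g|^2+h_b$. We have just shown
that $h_b\le E_j$ for every $j\ge1$. The potential $\varphi_{\ell-1,H_{\ell-1}}(g)$
vanishes on layers $2,\dots,b$, so $E_2+\dots+E_b\le(g,\Delta_\ell g)$ by
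\eqref{eq:gain}. This proves \eqref{eq:thin}.

For general $D$, consider the indices $ib-2k$ with $2\le i\le J/b$ and $0\le k<b/\sigma$.
They are positive and pairwise distinct. By \eqref{eq:hf},
\[
 h_{ib}\le(1+\varepsilon)h_{ib-2k}+(1+\varepsilon^{-1})|f_{ib-2k}-f_{ib}|^2 .
\]
The two indices have the same parity, and
$(c_{ib-2k}-c_{ib})^2\le c_{(i-2)b}-c_{ib}$. Hence \eqref{eq:decay} gives
$\sum_i|f_{ib-2k}-f_{ib}|^2\le2|f_0|^2$. Summing over $i$ and averaging over $k$, we get
\[
 \sum_{i=2}^{J/b}h_{ib}\le(1+\varepsilon)\frac\sigma b\sum_{j=1}^Jh_j
 +2(1+\varepsilon^{-1})|f_0|^2 .
\]
Finally, $h_j\le|f_0|^2$ for all $j$, so
\[
 \Fhor_\ell(\varphi)\le3|f_0|^2+2\sum_{i=2}^{J/b}h_{ib},\qquad
 2\sum_{j=1}^Jh_j\le\Fhor_{\ell-1}(\varphi)+|f_0|^2 .
\]
Since $(1+\varepsilon)\sigma/b\le2$, the total coefficient of $|f_0|^2$ is at most
$9+4/\varepsilon\le13/\varepsilon$.
\end{proof}

\subsection{A growth rate for all parameters}\label{sec:rate}

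Lemma~\ref{lem:lat} controls the face energy only after averaging over translations. A
determinant converts this averaged information into a rank bound. We follow a deep slab
and a shallow slab together, so that the shallow one absorbs the last term of
\eqref{eq:thick}.

\begin{theorem}[Growth rate]\label{thm:rate}
For the Poisson model problem and all $d,b\ge2$ and $\tau\ge1$,
\[
 \liminf_{L\to\infty}k_L^{1/L}\ge\Bigl(\frac{b^2}{b+\sigma\kappa}\Bigr)^{d-1}.
\]
\end{theorem}

\begin{proof}
As $k_L\ge1$, we may assume that $\sigma\kappa<b(b-1)$. Take $\varepsilon\in(0,1]$ small
enough that $\theta:=1+(1+\varepsilon)\sigma\kappa/b<b$, and set
\[
 w:=\frac{\varepsilon^2}{13b},\qquad c_*:=\frac{1+w+b}2,\qquad
 m:=\bigl\lceil4c_*\theta^L/w\bigr\rceil .
\]
For large $L$, Lemma~\ref{lem:sources} applies to this $m$. In the rest of the proof all
forms are restricted to $\cG$ and viewed as $M\times M$ matrices in an orthonormal basis.
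Define
\[
 B_\ell:=wK_{\ell,H}+U_\ell+\tfrac b2I,\qquad0\le\ell\le L .
\]
We claim that
\begin{equation}\label{eq:det}
 \det B_\ell\ge\theta^{-M}\det B_{\ell-1},\qquad1\le\ell\le L .
\end{equation}

Put $B:=B_{\ell-1}+\Delta_\ell=wK_{\ell-1,H}+K_{\ell-1,H_\ell}+\frac b2I$, and let $\Phi$
be the matrix of the form
\[
 g\mapsto wF_\ell(\varphi_{\ell-1,H}(g))+F_\ell(\varphi_{\ell-1,H_\ell}(g)).
\]
Apply \eqref{eq:step} with $D=H$ and with $D=H_\ell$, and use $|f|^2\ge2(f,g)-|g|^2$. This
gives $(f,B_\ell f)\ge2(f,Bg)-(g,(B+\kappa\Phi)g)$ for all $f,g\in\cG$. Maximizing over
$g$,
\begin{equation}\label{eq:Bstep}
 B_\ell\succeq B(B+\kappa\Phi)^{-1}B .
\end{equation}

Let $\bar\Phi$ be the mean of $T^\top\Phi T$ over $T\in\mathcal T_\ell$. We use
Lemma~\ref{lem:lat} for both slabs, \eqref{eq:thick} for the deep one, and
\eqref{eq:thin} for the shallow one. Since $F_{\ell-1}\le E$ and
$U_{\ell-1}\preceq K_{\ell-1,H_\ell}$,
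\begin{align*}
 \bar\Phi&\preceq
 w\Bigl((1+\varepsilon)\frac\sigma bK_{\ell-1,H}+\frac{13}\varepsilon U_{\ell-1}\Bigr)
 +\frac1bK_{\ell-1,H_\ell}+\frac12I+\frac{\Delta_\ell}{b-1}\\
 &\preceq(1+\varepsilon)\frac\sigma bB+\frac{\Delta_\ell}{b-1}.
\end{align*}
From $\kappa<b(b-1)$ we get $\kappa/(b-1)\le1+\kappa/b\le\theta$. Hence
$B+\kappa\bar\Phi\preceq\theta(B+\Delta_\ell)$.

The translations are orthogonal and commute with $B$. Concavity of $\log\det$ therefore
gives
\[
 \det(B+\kappa\Phi)\le\det(B+\kappa\bar\Phi)\le\theta^M\det(B+\Delta_\ell).
\]
It also gives $\det(B+\Delta_\ell)\det(B-\Delta_\ell)\le(\det B)^2$. Since
$B-\Delta_\ell=B_{\ell-1}$, taking determinants in \eqref{eq:Bstep} proves \eqref{eq:det}.

By Lemma~\ref{lem:sources}, $B_0\succeq\frac12wmI$, so $\det B_L\ge(2c_*)^M$. On the other
hand, $B_L=c_*I+(1+w)(K_{L,H}-\frac12I)$. By Lemmas~\ref{lem:rank} and~\ref{lem:sources},
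at most $k_L$ eigenvalues of $B_L$ differ from $c_*$, and none exceeds $c_*+8dm$. Thus
$2^M\le(1+8dm/c_*)^{k_L}$, and
\[
 k_L\ge\frac{(H/(16dm))^{d-1}}{\log_2(1+8dm/c_*)}
 \ge\frac{c_\varepsilon}L\Bigl(\frac b\theta\Bigr)^{L(d-1)},
\]
with $c_\varepsilon>0$ independent of $L$. Let $L\to\infty$ and then $\varepsilon\to0$.
\end{proof}

For odd $b$, the rate exceeds one exactly when $\tau<(b+1)/2$. Together with
Lemma~\ref{lem:trace}, this locates the onset of growth up to a factor depending only on
$d$. In the range $\tau\ll b\ll\tau^2$, the rate has order $(b/\tau)^{2(d-1)}$, the square
of the order in \eqref{eq:best}.

\subsection{Growth proportional to the surface}\label{sec:surface}

Theorem~\ref{thm:rate} allows the response to lose a fixed factor on every level. For
larger $b$, the loss can be made additive. The reason is that the new face energy is paid
for by the old face energy and by the increase $\Delta_\ell$ from deepening the slab.

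\begin{theorem}[Surface growth]\label{thm:surface}
For the Poisson model problem, assume $b\ge8\kappa+4$, which holds in particular if
$b\ge32\tau^2$. Then, for all $L\ge1$,
\[
 c\,\frac{H_L^{d-1}}{L^{2d-1}}\le k_L\le2d\,H_L^{d-1}.
\]
\end{theorem}

\begin{proof}
The upper bound is in Lemma~\ref{lem:local}. For the lower bound we may take $L$ large.
The hypothesis implies $b\ge4$ and $b\ge\beta^2$, so $b/\beta\ge\sqrt b$. Let $\ell_0$ be
the least integer with $(b/\beta)^{\ell_0}\ge bL+2$, and put $m:=H_{\ell_0}$. Then
\[
 m\le(b/\beta)^{2\ell_0}\le b^2(bL+2)^2 .
\]
Thus $\ell_0<L$, and Lemma~\ref{lem:sources} applies. For a quadratic form $P$ in $g$, let
$\langle P\rangle$ be its mean over an orthonormal basis of $\cG$. This does not depend on
the basis, so it is unchanged when $g$ is translated.

Write $\psi_\ell:=\varphi_{\ell,H_\ell}(g)$, and define
\[
 \Lambda_\ell:=\bigl\langle E(\psi_\ell)-\tfrac12\Flat_\ell(\psi_\ell)\bigr\rangle .
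\]
Lemma~\ref{lem:trunc} gives $U_{\ell_0}\succeq\beta^{-\ell_0}K_{0,m}$. Since
$\Flat_{\ell_0}\le E$, Lemma~\ref{lem:sources} yields
\begin{equation}\label{eq:start}
 \Lambda_{\ell_0}\ge\tfrac14(b/\beta)^{\ell_0}\ge\tfrac14(bL+2).
\end{equation}

We claim that $\Lambda_\ell\ge\Lambda_{\ell-1}-b/8$ for $\ell_0<\ell\le L$. Put
\[
 \varphi:=\varphi_{\ell-1,H_\ell}(g),\qquad
 \Delta:=E(\varphi-\psi_{\ell-1}),\qquad\delta:=E(\varphi-\psi_\ell).
\]
Both $\psi_{\ell-1}$ and $\psi_\ell$ are $E$-orthogonal projections of $\varphi$. Hence
$E(\psi_\ell)=E(\psi_{\ell-1})+\Delta-\delta$, and \eqref{eq:eta} gives
$\delta\le\kappa F_\ell(\varphi)$. Since
$\Flat_\ell(\psi_\ell)\le2\Flat_\ell(\varphi)+2\delta$, we obtain
\begin{equation}\label{eq:loss}
 \delta+\tfrac12\Flat_\ell(\psi_\ell)\le(2\kappa+1)F_\ell(\varphi)\le\frac b4F_\ell(\varphi).
\end{equation}
Similarly, $\Flat_{\ell-1}(\varphi)\le2\Flat_{\ell-1}(\psi_{\ell-1})+2\Delta$. Combine this
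with Lemma~\ref{lem:lat}, \eqref{eq:gain}, \eqref{eq:thin}, and $1/(b-1)\le2/b$ to get
\begin{equation}\label{eq:pay}
 \langle F_\ell(\varphi)\rangle
 \le\frac4b\bigl\langle\Delta+\tfrac12\Flat_{\ell-1}(\psi_{\ell-1})\bigr\rangle+\frac12 .
\end{equation}
By \eqref{eq:loss} and \eqref{eq:pay},
\[
 \Lambda_\ell-\Lambda_{\ell-1}
 =\bigl\langle\Delta+\tfrac12\Flat_{\ell-1}(\psi_{\ell-1})\bigr\rangle
 -\bigl\langle\delta+\tfrac12\Flat_\ell(\psi_\ell)\bigr\rangle\ge-\frac b8,
\]
as claimed.

With \eqref{eq:start}, this gives
$\langle E(\psi_L)\rangle\ge\Lambda_L\ge\frac12+\frac18bL$. Thus the restriction of the form
$K_{L,H}-\frac12I$ to $\cG$ has trace at least $MbL/8$. By Lemmas~\ref{lem:rank}
and~\ref{lem:sources}, it has rank at most $k_L$ and norm at most $4dm$. Therefore
\[
 k_L\ge\frac{MbL}{32dm}\ge c\,\frac{L\,H^{d-1}}{m^d}\ge c\,\frac{H^{d-1}}{L^{2d-1}} .
 \qedhere
\]
\end{proof}

\section{Comparison with the smallest admissible hierarchy}\label{sec:comparison}

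We now compare the cost of the spectral rule with the cost of the guarantee that it
provides. The difference is most visible in three dimensions, where nested dissection
\cite{George} uses storage of order $n^{4/3}$.

\begin{corollary}[Complexity in three dimensions]\label{cor:3d}
Consider the Poisson model problem with $d=3$, with $b$ and $\tau$ fixed and $L\to\infty$.
\begin{enumerate}
\item[(a)] If $\sigma\kappa<b^{5/4}-b$, the spectral hierarchy has $\cC\ge cn^\rho$ for some
$\rho>0$.
\item[(b)] If $b\ge8\kappa+4$, the spectral hierarchy has
$cn^{1/3}(\log n)^{-10}\le\cC\le Cn^{1/3}$.
\item[(c)] If $b>(2\tau)^4$, every $\tau$-admissible hierarchy has
$\cC\ge c\,(b/(2\tau)^4)^L$.
\item[(d)] If $b$ is a power of two and $b\le(\tau/24)^4$, some $\tau$-admissible hierarchy
has $\cC\le145$.
\end{enumerate}
\end{corollary}

\begin{proof}
Level $L$ has $27$ cubes, one of them interior, and $n=27b^{3L}$. For the spectral hierarchy
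this gives $\cC\ge k_L^2/n$. The hypothesis of (a) says that
$(b^2/(b+\sigma\kappa))^4>b^3$, so (a) follows from Theorem~\ref{thm:rate}. Part (b) follows
from Theorem~\ref{thm:surface} and Lemma~\ref{lem:local}, and (c) follows from
Theorem~\ref{thm:lower} with $\ell=L$.

For (d), let $s$ be the least power of two with $s^4\ge2b$. Then $2\le s\le b$ and
$12s\le24b^{1/4}\le\tau$. Theorem~\ref{thm:upper} gives
$\cC\le1+144\sum_{\ell\ge1}(b/s^4)^\ell\le145$.
\end{proof}

For $b$ a power of two, parts (c) and (d) show that the block-Jacobi WAP is compatible with
linear storage precisely when $\tau$ is at least of order $b^{1/4}$. By (a), the spectral
rule needs $\tau$ at least of order $b^{5/8}$. If
\[
 32\tau^2\le b\le(\tau/24)^4,
\]
the two hierarchies have the same aggregates and the same bound $\tau$ on every level, yet
their sizes are $n^{4/3-o(1)}$ and $O(n)$. This interval contains a power of two once
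$\tau\ge4608$, so the separation is an asymptotic statement.

Part (a) reaches small parameters. The value $\tau=2$ is one of the cutoffs tested in
\cite{KSA}, and $b=9$ corresponds to two aggregation passes that each triple the width. For
these values $\kappa=6$, and Theorem~\ref{thm:rate} gives a growth rate of at least
$5.4^2=29.16$ for $k_\ell$. Linear storage would require a rate of at most $27$, and indeed
$\cC\ge c\,(1.16)^L$. For $\tau=2$ and $b=27$ we get $\cC\ge c\,12^L$. By comparison, part
(c), which rests on the usual level-by-level energy estimate, applies at $\tau=2$ only for
$b>256$.

Three remarks delimit these results. First, the total number of coarse unknowns in the
spectral hierarchy is $O(n)$ by Lemma~\ref{lem:local}, so the growth is not visible in the
grid complexity. Second, $\cC$ counts dense blocks, and we make no claim about compressed
representations of those blocks. Third, admissibility is a two-level property imposed on
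each level. We do not compare V-cycle rates, and the lower bounds do not cover coarse spaces
that satisfy a WAP only in the weaker norm of an overlapping smoother.

\section{Conclusion}\label{sec:conclusion}

The cutoff-controlled guarantee of \cite{KSA} holds on every level of LS-AMG-DD, but it
cannot be supplemented by a linear storage bound for all fixed cutoffs and coarsening
factors. This fails already for the constant-coefficient Poisson matrix in three dimensions,
with cubic aggregates and dense blocks. For $b\ge32\tau^2$, an interior aggregate retains as
many vectors as it has boundary nodes, up to polylogarithmic factors. Part of this growth is
forced by the block-Jacobi WAP. The rest comes from the accuracy of the local eigenvectors,
which preserve low-energy interface modes that a cruder admissible space would allow later
levels to discard.

We do not know whether the powers of $L$ in Theorem~\ref{thm:surface} can be removed, or
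whether surface growth sets in as soon as $b$ exceeds a constant multiple of $\tau$. The
proofs in Section~\ref{sec:spectral} use translation and reflection symmetry, and their
extension to algebraically generated aggregates also remains open.

\end{document}
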